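# Sharp Error Bounds for $H^1$ Wavelet Interpolation, with the Asymptotically Exact Constant in Dimensions One and Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Missing wavelet coefficients of a function $z$ on $\mathbb R^d$ can be filled in by minimizing the $H^1$ seminorm. We determine the worst-case error of this method for compactly supported tensor-product wavelets that are slightly smoother than $H^1$ and have three dual vanishing moments. The missing set is arbitrary, provided that its local size $\epsilon$, a discrete Poincaré constant, is finite. For $|\Delta z|\le1$ the worst-case error has exact order $\epsilon^2$, in a local energy norm for all $d$ and in the maximum norm for $d\le2$. For $d\le2$, as $\epsilon$ becomes large relative to the coarsest scale, the worst-case maximum error is asymptotic to the maximum of the torsion function of the region where low-pass coefficients are missing. This leading term depends neither on the wavelet nor on the missing details. For $d\ge3$ the missing details can change the interpolant at leading order.

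## 1 Introduction

This paper concerns the accuracy with which lost wavelet coefficients are restored by a variational principle. Among all functions that share the surviving coefficients of $z$, the $H^1$ model selects the function $u$ of least Dirichlet energy. Models of this kind, and their total variation counterparts [5], are used to conceal transmission errors in wavelet-coded images.

For harmonic inpainting in the pixel domain, Chan and Kang [4] bounded the error by the square of the local width of the hole. The closest work to ours is that of Chan, Zhou and Zhou [6], who treated the wavelet domain. In one dimension, for a $C^2$ wavelet $\psi$ and a missing coefficient of scale $a$, their main theorem states that
$$|u_\lambda-z_\lambda|\le 2a^{-1}\ell^2\,\|z'\|_2\|\psi'\|_2, \tag{1.1}$$
where $\ell$ is the largest width of a gap between known coefficients. They observed quadratic growth numerically when low-pass coefficients are lost, and suggested that a better rate holds otherwise. Later error analyses of inpainting, such as [14, 3], concern sparsity-based models and $L^2$ errors. We know of no sharpening of (1.1).

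We work with the compactly supported wavelets specified in Section 2. Let $h$ be the coarsest scale. We measure the missing set by a Poincaré constant $\epsilon$, assumed finite. In one dimension it is comparable to the longest gap between known low-pass coefficients. All constants in the following results are independent of the missing set, which may involve infinitely many scales.

* For $z\in H^1$ we find the exact order of the worst-case error in each coefficient (Theorem 3.1). The factor $a^{-1}\ell^2$ in (1.1) improves to $Ca$ for detail coefficients and to $C\sqrt{a\ell}$ for low-pass coefficients.
* For $|\Delta z|\le1$ the worst-case error has exact order $\epsilon^2$, for every missing set (Theorem 3.6). This holds in a local energy norm for all $d$, and in the maximum norm for $d\le2$. If only details are lost and $\psi$ has $m$ vanishing moments, the error for smooth $z$ is $O(h^{m+2})$. This confirms the suggestion in [6].
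* Our main result, Theorem 3.7, identifies the constant for $d\le2$. Let $\Omega$ be the region where low-pass coefficients are missing, and let $\tau_\Omega$ solve $-\Delta\tau_\Omega=1$ in $\Omega$ with zero boundary values. Then
$$\sup_{\|\Delta z\|_\infty\le1}\|u-z\|_\infty=\|\tau_\Omega\|_\infty+\begin{cases}O(h\epsilon),&d=1,\\ O\big(\epsilon^2/\log(1+\epsilon/h)\big),&d=2.\end{cases}$$
Moreover, $u$ agrees with the pixel-domain harmonic inpainting of $z$ on $\Omega$ up to the same remainder. In this comparison the logarithm is optimal, and no such comparison holds for $d\ge3$ (Example 4.1).

The difficulty is that wavelet stiffness matrices have off-diagonal entries of both signs, so the comparison principle of the pixel domain is lost. For finite elements, weak maximum principles serve as a substitute on polygons [20] and convex polyhedra [15]. We need a multiscale estimate of this type that is uniform over all missing sets.

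Several ideas in its proof are borrowed. Weighted norms and superapproximation come from finite element analysis [18, 19]. The use of a fundamental solution as a weight follows Maz'ya [17]. The integrations by parts in Lemma 3.2 are of the kind used in entropy methods [13]. Lemmas 3.3 and 3.5 adapt the localization arguments of Sjöstrand [21] and of Combes and Thomas [10]; see also Jaffard [12].

Section 2 describes the model and the local size. Section 3 proves the bounds, and Section 4 gives examples.

## 2 The interpolation model and the local size

Let $\varphi,\psi$ and their duals $\tilde\varphi,\tilde\psi$ be real, compactly supported functions generating a biorthogonal multiresolution wavelet basis of $L^2(\mathbb R)$, with $\int\varphi=\int\tilde\varphi=1$. We assume throughout that

**(W)** $\varphi\in H^{1+\sigma}(\mathbb R)$ for some $\sigma\in(0,1)$, and $\tilde\psi$ has at least three vanishing moments.

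This covers the orthonormal Daubechies wavelets with three or more vanishing moments and the 9/7 pair of JPEG2000. On $\mathbb R^d$ we use the usual tensor products, written $\varphi$ and $\psi^i$, $1\le i<2^d$.

Fix a coarsest scale $h$. The basis consists of the *low-pass* functions $\varphi_k=h^{-d/2}\varphi(x/h-k)$, $k\in\mathbb Z^d$, and the *details*
$$a^{-d/2}\psi^i((x-b)/a),\qquad a=2^{-j}h,\quad j\ge0,\quad b\in a\mathbb Z^d.$$
We write $\psi_\lambda$ for any basis function, $a_\lambda$ for its scale and $b_\lambda$ for its position. A low-pass index $k$ has scale $h$ and position $hk$. The coefficients of a function $v$ are $v_\lambda=\langle v,\tilde\psi_\lambda\rangle$, and $Pv=\sum_kv_k\varphi_k$ is its low-pass part.

Let $I\neq\emptyset$ be the set of missing indices. Split $\mathbb Z^d=D\cup K$ into the missing and the known low-pass indices. We assume that $I$ contains an index of scale $h$. This loses no generality, since knowing all coefficients of scale $h$ is equivalent to knowing all low-pass coefficients of scale $h/2$.

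For $z\in H^1(\mathbb R^d)$, the interpolant $u$ minimizes $\|\nabla u\|_2$ over $z+S_I$, where
$$S_I=\{v\in H^1(\mathbb R^d): v_\lambda=0\text{ for }\lambda\notin I\}.$$

For a sequence $s$ on $\mathbb Z^d$, let $\mathcal E(s)=\sum|s_k-s_l|^2$, summed over the edges of the lattice. The **local size** $\epsilon$ is the least number $\epsilon\ge h$ such that
$$\sum_ks_k^2\le(\epsilon/h)^2\,\mathcal E(s)\quad\text{for all }s\in\ell^2\text{ vanishing on }K. \tag{2.1}$$
We assume $\epsilon<\infty$, which is automatic if $D$ is finite. If $D=\emptyset$, then $\epsilon=h$. If $d=1$ and the longest run in $D$ has $l\ge1$ elements, then $\epsilon$ is comparable to $lh$.

With the cells $Q_k=h(k+[0,1)^d)$, the local energy norm is
$$\|v\|_*=\sup_k\Big(h^{-d}\int_{Q_k}v^2+h^2|\nabla v|^2\Big)^{1/2}.$$
Constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and the wavelets unless indicated. Theorems 3.1, 3.6 and 3.7 are stated for general $h$. **Everywhere else below, including all proofs, we rescale to $h=1$.**

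We use these standard facts [8, Chapters 2 and 3]. Each $\psi^i$ has mean zero, $P$ reproduces polynomials of degree at most two, and
$$\|v\|_{H^1}^2\asymp\sum_\lambda a_\lambda^{-2}v_\lambda^2, \tag{2.2}$$
with unconditional convergence of the expansion in $H^1$.

Group the indices by cells:
$$\Lambda_k=\{\lambda:b_\lambda\in Q_k\},\qquad \Pi_kv=\sum_{\lambda\in\Lambda_k}v_\lambda\psi_\lambda,\qquad |v|_k^2=\sum_{\lambda\in\Lambda_k}a_\lambda^{-2}v_\lambda^2.$$
Choose an integer $L\ge2$ such that $\psi_\lambda$ and $\tilde\psi_\lambda$ are supported in $Q_k'=k+[-L,L]^d$ for all $\lambda\in\Lambda_k$. Then $Q_k''=k+[-3L,3L]^d$ contains every $Q_l'$ that meets $Q_k$. Applying (2.2) to an extension of $v|_{Q_k'}$ gives
$$\|\Pi_kv\|_{H^1}\asymp|v|_k\le C\|v\|_{H^1(Q_k')},\qquad \|v\|_*\asymp\sup_k|v|_k. \tag{2.3}$$

Note that $\Pi_k1=\varphi_k$. Subtracting a mean and using the Poincaré inequality, we see that $C\|\nabla v\|_{L^2(Q_k'')}$ bounds the detail part of $|v|_k$ and the differences $|v_l-v_k|$ for neighbors $l$ of $k$. Conversely, on $Q_k$ the sum $v-v_k=\sum_l\Pi_l(v-v_k)$ has boundedly many terms. Hence
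$$\|\nabla v\|_2^2\asymp\mathcal E\big((v_k)_k\big)+\sum_{\lambda\text{ detail}}a_\lambda^{-2}v_\lambda^2. \tag{2.4}$$

By (2.1) and (2.4), $S_I$ is a Hilbert space under the Dirichlet inner product. Thus $u$ exists and is unique, and the error $e=z-u$ is characterized by
$$e\in S_I,\qquad\langle\nabla e,\nabla g\rangle=\langle\nabla z,\nabla g\rangle\quad\text{for all }g\in S_I. \tag{2.5}$$

## 3 Sharp recovery bounds for the $H^1$ model

We begin with the class of functions considered in (1.1). For $k\in D$, let
$$r_k=\sup\{s_k^2:\ s\in\ell^2,\ s|_K=0,\ \mathcal E(s)\le1\}$$
be the effective resistance between $k$ and $K$.

**Theorem 3.1** *For every $d$ and every $\lambda\in I$,*
$$\sup_{z\in H^1,\ \|\nabla z\|_2\le1}|u_\lambda-z_\lambda|\asymp\begin{cases}a_\lambda,&\lambda\text{ a detail index},\\ h\sqrt{r_k},&\lambda=k\in D.\end{cases}$$
*If $d=1$ and $k-p$, $k+q$ are the nearest known low-pass indices on either side of $k$, then $r_k=pq/(p+q)$.*

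**Proof** By (2.5), $z\mapsto e$ is the orthogonal projection onto $S_I$. So $e$ ranges exactly over the unit ball of $S_I$, and (2.4) gives both equivalences. In one dimension, the sequence of least energy with $s_k=1$ is linear on each side of $k$ and vanishes outside the gap. Its energy is $1/p+1/q$. ∎

For smoother functions we need estimates that do not accumulate error over the whole missing set. Let $V$ be the indicator function of $\bigcup_{k\in K}Q_k$, and put $H_\kappa=-\Delta+\kappa V$ for $0<\kappa\le1$.

If $m_k$ is the mean of $v\in H^1$ on $Q_k$, then $\mathcal E(m1_D)\le C\int(|\nabla v|^2+Vv^2)$. Together with (2.1) and the Poincaré inequality on each cell, this gives $H_\kappa\ge c\kappa\epsilon^{-2}$.

We use a theorem of Vogt [22, Theorem 1.5], which extends a result of van den Berg and Carroll [1]: if $q\ge0$ is bounded and $-\Delta+q\ge E_0>0$, then $(-\Delta+q)^{-1}$ has norm at most $C_d/E_0$ on $L^\infty$. By self-adjointness,
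$$\|H_\kappa^{-1}\|_{L^1\to L^1}=\|H_\kappa^{-1}\|_{L^\infty\to L^\infty}\le C\epsilon^2/\kappa. \tag{3.1}$$
Also, $H_\kappa^{-1}$ preserves positivity.

**Lemma 3.2** *Let $0<\delta\le1$, $0<\kappa\le\delta^2$ and $y\in\mathbb R^d$. Let $\rho(x)=c_d\delta^d\exp(-\sqrt{1+\delta^2|x-y|^2})$, normalized to have integral one, and let $W=H_\kappa^{-1}\rho$. Then*
$$W\ge c\delta^{-2}\rho,\qquad|\nabla W|\le C\delta W,\qquad\int W\le\frac{C\epsilon^2}{\kappa},\qquad\int VW=\frac1\kappa, \tag{3.2}$$
$$\int\frac{|\nabla^2W|^2}{W}\le C\delta^2. \tag{3.3}$$

**Proof** Since $H_\kappa\rho\le C\delta^2\rho$, positivity gives $\rho\le C\delta^2W$. Consequently
$$|\Delta W|=|\kappa VW-\rho|\le C\delta^2W.$$
Harnack's inequality and the interior gradient estimate [11], on balls of radius $1/\delta$, give $|\nabla W|\le C\delta W$. The bound on $\int W$ follows from (3.1). Integrating the equation gives $\kappa\int VW=1$, and therefore $\int|\Delta W|\le2$.

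Let $w$ be a mollification of $W$. It is positive and integrable, and each of its derivatives is bounded by a multiple of $w$. It inherits $|\Delta w|\le C\delta^2w$ and $\int|\Delta w|\le2$. Put
$$X=\nabla^2w/w,\qquad p=\nabla w/w,\qquad t=\operatorname{tr}X,\qquad d\mu=w\,dx,$$
so that $\int t^2d\mu\le C\delta^2$. The fields $|\nabla w|^2\nabla w/w^2$ and $(\nabla^2w\,\nabla w-\Delta w\,\nabla w)/w$ have divergences of integral zero. This gives
$$\int Xp\cdot p\,d\mu=\int\big(|p|^4-\tfrac12t|p|^2\big)d\mu,\qquad\int|X|^2d\mu=\int\big(t^2+Xp\cdot p-t|p|^2\big)d\mu.$$
For $Y=X-p\otimes p$, whose trace is $t-|p|^2$, these identities yield
$$\int|Y|^2d\mu=\int\big(t^2-\tfrac12t|p|^2\big)d\mu=\tfrac12\int(t^2+t\operatorname{tr}Y)\,d\mu.$$
Since $|\operatorname{tr}Y|\le\sqrt d\,|Y|$, we obtain $\int|Y|^2d\mu\le(1+d/4)\int t^2d\mu$. Finally,
$$|X|\le|Y|+|p|^2\le(1+\sqrt d)|Y|+|t|.$$
Thus (3.3) holds for $w$, and Fatou's lemma gives it for $W$. ∎

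We measure the known coefficients of $v$ by
$$[v]=\sup_k\Big(\sum_{\lambda\in\Lambda_k\setminus I}a_\lambda^{-2}v_\lambda^2\Big)^{1/2}\le C\|v\|_*.$$
The next lemma removes the known details, including those in the interior of a large hole.

**Lemma 3.3** *For each $v\in H^1$ there is $v^\circ\in H^1$ with the same known detail coefficients, such that $\langle\nabla v^\circ,\nabla\psi_\lambda\rangle=0$ for $\lambda\in I$ and $\|v^\circ\|_*\le C[v]$.*

**Proof** Let $\mathcal W=\{g\in H^1:Pg=0\}$. First take $g\in\mathcal W$ with $g=\Pi_0g$, and put $s_k=\langle\nabla g,\nabla\varphi_k\rangle$. This sequence is supported in a fixed finite set and is bounded by $C|g|_0$.

If $q$ is a polynomial of degree at most two, so is $\tilde q=\sum_kq(k)\varphi_k$. Hence
$$\sum_kq(k)s_k=-\Delta\tilde q\int g=0.$$
Thus $\hat s(\xi)=\sum_ks_ke^{-ik\cdot\xi}$ is $O(|\xi|^3)$ at the origin.

By (2.4), the trigonometric polynomial $A(\xi)=\sum_k\langle\nabla\varphi_0,\nabla\varphi_k\rangle e^{-ik\cdot\xi}$ is comparable to $|\xi|^2$ on $[-\pi,\pi]^d$. Therefore
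$$|\partial^\nu(\hat s/A)|\le C_\nu|g|_0|\xi|^{1-|\nu|}.$$
A smooth dyadic piece of $\hat s/A$ at $|\xi|\asymp2^{-j}$ has Fourier coefficients at most $C|g|_02^{-j(d+1)}(1+2^{-j}|k|)^{-d-2}$. Summing over $j$, we get $\hat s/A=\sum_kt_ke^{-ik\cdot\xi}$ with $|t_k|\le C|g|_0(1+|k|)^{-d-1}$.

Set $\Phi g=g-\sum_kt_k\varphi_k$. By translation and linearity, $\Phi$ extends to a bounded map $\mathcal W\to H^1$ that preserves details and satisfies
$$\langle\nabla\Phi g,\nabla\varphi_k\rangle=0,\qquad|\Phi g|_k\le C\sum_l(1+|k-l|)^{-d-1}|g|_l\qquad(k\in\mathbb Z^d). \tag{3.4}$$
On $\mathcal W$ define $\mathcal B(g,g')=\langle\nabla\Phi g,\nabla g'\rangle=\langle\nabla\Phi g,\nabla\Phi g'\rangle$. By (2.4) and (3.4),
$$\mathcal B(g,g)\ge c\sum_k|g|_k^2,\qquad|\mathcal B(\Pi_lg,\Pi_kg')|\le C(1+|k-l|)^{-d-1}|g|_l|g'|_k.$$

Let $g^0$ be the sum of the known detail terms of $v$. By coercivity there is $g\in\mathcal W\cap S_I$ with $\mathcal B(g^0+g,g')=0$ for all $g'\in\mathcal W\cap S_I$. Then $v^\circ=\Phi(g^0+g)$ has the required details and satisfies the required equations. By (3.4), it remains to prove $\sup_k|g|_k\le C[v]$.

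For an integer $R\ge1$, put
$$N^2=\sup_{y\in\mathbb Z^d}\sum_{|k-y|_\infty\le R}|g|_k^2<\infty.$$
Given $y$, let $0\le\chi_k\le1$ be $1/R$-Lipschitz, equal to one for $|k-y|_\infty\le R$ and to zero for $|k-y|_\infty\ge2R$. Writing $\chi g=\sum_k\chi_k\Pi_kg$, we have
$$\mathcal B(\chi g,\chi g)=-\mathcal B(g^0,\chi^2g)+\sum_{k,l}(\chi_l-\chi_k)\chi_k\,\mathcal B(\Pi_lg,\Pi_kg).$$
The first term is at most $CR^{d/2}[v]N$. In the second, fix $n=l-k$ and apply Cauchy–Schwarz in $k$. This bounds it by
$$CN^2\sum_n(1+|n|)^{-d-1}\min(1,|n|/R)\le CR^{-1/2}N^2.$$
Taking the supremum over $y$ gives $cN^2\le CR^{d/2}[v]N+CR^{-1/2}N^2$. A large fixed $R$ yields $N\le C[v]$. ∎

**Theorem 3.4** *Let $v\in H^1$ and $f\in L^2_{\rm loc}$ satisfy $\langle\nabla v,\nabla\psi_\lambda\rangle=\langle f,\psi_\lambda\rangle$ for all $\lambda\in I$. Then*
$$\|v\|_*\le C\Big([v]+\epsilon^2\sup_{k\in D}\|f\|_{L^2(Q_k)}+\sup_{k\in K}\|f\|_{L^2(Q_k)}\Big).$$

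**Proof** Let $F$ be the sum of the last two terms in parentheses. Subtracting $v^\circ$, we may assume that the known details of $v$ vanish.

We shall fix $\delta$ small, with $\operatorname{diam}Q_k''\le1/\delta$, and then fix $\kappa\le\delta^2$. Until then, $C$ is independent of both. Take $y\in\mathbb R^d$ and $W$ as in Lemma 3.2. Let $\eta\ge0$ be an even mollifier of integral one, supported in $B(0,1/\delta)$, with $\eta\le C\delta^d$. Put $w=\eta*W$.

By (3.2), $w$ is bounded and integrable, and $|\nabla w|\le C\delta w$. The values of $w$ and $W$ on a ball of radius $3/\delta$ are all comparable. For small $\delta$, the low-pass coefficients of $w$ satisfy
$$w_k\asymp w(x),\qquad|w_k-w(x)|\le C\delta w(x)\qquad(x\in Q_k'').$$
Define the finite quantities
$$E=\int w|\nabla v|^2,\qquad M_y^2=\delta^d\int_{B(y,1/\delta)}v^2,\qquad M=\sup_yM_y.$$
We estimate $Z=\sum_kw_k\langle\nabla v,\nabla\Pi_kv\rangle$ from both sides.

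*Upper bound.* The function $g_k=\Pi_kv-1_K(k)v_k\varphi_k$ is a sum of missing basis functions supported in $Q_k'$, and $\|g_k\|_2\le C\|v\|_*$. The equation and (3.2) give
$$\begin{aligned}Z&=\sum_kw_k\langle f,g_k\rangle+\sum_{k\in K}w_kv_k\langle\nabla v,\nabla\varphi_k\rangle\\&\le C\kappa^{-1}F\|v\|_*+C\kappa^{-1/2}[v]E^{1/2}.\end{aligned} \tag{3.5}$$

*The commutator.* Write $\sum_kw_k\Pi_kv=wv+\mathcal Rv$, where $\mathcal Rv=\sum_l(w_l-w)\Pi_lv$. Fix $k$, and let $m$ be the mean of $v$ on $Q_k''$. Then
$$\mathcal Rv=\mathcal R(v-m)+m(Pw-w).$$
By (2.3) and the Poincaré inequality,
$$\|\nabla\mathcal R(v-m)\|_{L^2(Q_k)}\le C\delta w_k\|\nabla v\|_{L^2(Q_k'')}.$$
Put $q(x)=\delta^d\int_{B(x,2/\delta)}|\nabla^2W|^2/W$. Since $P$ reproduces affine functions, for every $x\in Q_k''$ we have
$$\|\nabla(Pw-w)\|_{L^2(Q_k)}^2\le C\sup_{Q_k''}|\nabla^2w|^2\le Cw_kq(x).$$
Thus $m^2\|\nabla(Pw-w)\|_{L^2(Q_k)}^2\le Cw_k\int_{Q_k''}v^2q$. Fubini's theorem and (3.3) give $\int v^2q\le C\delta^2M^2$. Summing over $k$ with Cauchy–Schwarz,
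$$|\langle\nabla v,\nabla\mathcal Rv\rangle|\le C\delta(E+M^2). \tag{3.6}$$

*The principal term.* Since $-\Delta w=\eta*\rho-\kappa\,\eta*(VW)$, integration by parts gives
$$\langle\nabla v,\nabla(wv)\rangle=E+\frac12\int v^2(\eta*\rho)-\frac\kappa2\int(\eta*v^2)VW.$$
The second term is at least $c_0M_y^2$, where $c_0>0$ depends only on $d$. For the third, use the Poincaré inequality in the form
$$\int_{B(k,2/\delta)}v^2\le C_\delta\Big(v_k^2+\int_{B(k,2/\delta)}|\nabla v|^2\Big).$$
Multiply by $\kappa w_k$ and sum over $k\in K$, using $\kappa\sum_Kw_k\le C$. We obtain
$$\langle\nabla v,\nabla(wv)\rangle\ge E+c_0M_y^2-C_\delta([v]^2+\kappa E). \tag{3.7}$$

*Absorption.* Fix $\delta$ so that $C\delta\le\min(1/8,c_0/2)$ in (3.6). Then fix $\kappa$ so that $C_\delta\kappa\le1/8$. Neither choice depends on $I$. Combining (3.5)–(3.7),
$$\tfrac12E+c_0M_y^2\le\tfrac12c_0M^2+C([v]^2+F\|v\|_*).$$
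Taking the supremum over $y$ bounds $M^2$ by $C([v]^2+F\|v\|_*)$. The same bound then holds for $E$, for every $y$. Since $w\ge c\delta^{d-2}$ on $B(y,1/\delta)$, we conclude that $\|v\|_*^2\le C([v]^2+F\|v\|_*)$. The theorem follows. ∎

To reach the maximum norm, we must also sum over the fine scales.

**Lemma 3.5** *Let $d\le2$, and let $e\in S_I$ satisfy $\langle\nabla e,\nabla\psi_\lambda\rangle=\langle f,\psi_\lambda\rangle$ for $\lambda\in I$. Then*
$$\|e-Pe\|_\infty\le CN,\qquad N=\sup_k\big(\|\nabla e\|_{L^2(Q_k)}+\|f\|_{L^2(Q_k)}\big).$$

**Proof** Put $A_{\lambda\mu}=a_\lambda a_\mu\langle\nabla\psi_\lambda,\nabla\psi_\mu\rangle$. We first show that, for $n\ge0$,
$$\sum_{\mu:\ a_\mu=2^{-n}a_\lambda}A_{\lambda\mu}^2\le C2^{-2\sigma n}. \tag{3.8}$$
By scaling, take $a_\lambda=1$. The function $a_\mu\nabla\psi_\mu$ has mean zero, bounded $L^2$ norm, and support in a cube $S_\mu$ of side $C2^{-n}$. Subtracting the mean of $\nabla\psi_\lambda$ on $S_\mu$ gives
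$$A_{\lambda\mu}^2\le C2^{-2\sigma n}\iint_{S_\mu\times S_\mu}\frac{|\nabla\psi_\lambda(x)-\nabla\psi_\lambda(x')|^2}{|x-x'|^{d+2\sigma}}\,dx\,dx'.$$
These cubes have bounded overlap, so (W) implies (3.8). Each $\psi_\mu$ meets boundedly many basis functions of any given coarser scale. Hence the part of the matrix $(|A_{\lambda\mu}|)$ that connects levels $n$ apart has $\ell^2$ operator norm at most $C2^{-\sigma n}$.

Let $A'$ be the restriction of $(A_{\lambda\mu})$ to the missing details. By (2.4), $A'\ge c$. The vector $x_\lambda=e_\lambda/a_\lambda$ solves $A'x=r$, where
$$r_\lambda=a_\lambda\langle f,\psi_\lambda\rangle-\sum_{l\in\mathbb Z^d}A_{\lambda l}(e_l-e_k)\qquad(\lambda\in\Lambda_k).$$
Here we used $\sum_l\varphi_l=1$. By (3.8), the sum of $r_\lambda^2$ over one cell and one scale $2^{-j}$ is at most $C2^{-2\sigma j}N^2$.

For $J\ge1$ and $y\in\mathbb R^d$, introduce the bounded weights
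$$\theta_\lambda=\min(a_\lambda^{-1},J)^\gamma\exp(-\gamma|b_\lambda-y|).$$
If $A_{\lambda\mu}\ne0$ and the levels differ by $n$, then $|\theta_\lambda/\theta_\mu-1|\le\exp(C\gamma(1+n))-1$. Therefore
$$\|\theta A'x-A'\theta x\|_2\le C\sum_{n\ge0}2^{-\sigma n}\big(\exp(C\gamma(1+n))-1\big)\|\theta x\|_2\le\tfrac c2\|\theta x\|_2$$
for a small fixed $\gamma\in(0,\sigma)$. It follows that $\|\theta x\|_2\le C\|\theta r\|_2\le CN$.

Taking $y=b_\lambda$ and $J\to\infty$ gives $|e_\lambda|\le Ca_\lambda^{1+\gamma}N$. The details of scale $a$ thus contribute at most $Ca^{1+\gamma-d/2}N$ at any point. This is summable over the dyadic scales when $d\le2$. ∎

We can now determine the order of the error.

**Theorem 3.6** *Assume (W) and $\epsilon<\infty$.*

*(i) For every $d$ and every $z\in H^2(\mathbb R^d)$,*
$$\|u-z\|_*\le C\epsilon^2\|\Delta z\|_\infty.$$
*If $d\le2$, then also $\|u-z\|_p\le C\epsilon^2\|\Delta z\|_p$ for $1\le p\le\infty$.*

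*(ii) For every $d$ and every $I$ there is a nonzero $z\in C_c^\infty$ such that $\|u-z\|_*\ge c\epsilon^2\|\Delta z\|_\infty$ and $\|u-z\|_p\ge c\epsilon^2\|\Delta z\|_p$ for $1\le p\le\infty$.*

*(iii) If $D=\emptyset$, $\psi$ has $m$ vanishing moments and $z\in H^2$, then*
$$\|u-z\|_*\le Ch^{m+2}\|\nabla^m\Delta z\|_\infty.$$
*For $d\le2$ the same bound holds in the maximum norm.*

**Proof** (i) Apply Theorem 3.4 to $e$, with $f=-\Delta z$ and $[e]=0$.

For general $f\in L^2$, let $Gf\in S_I$ solve $\langle\nabla Gf,\nabla g\rangle=\langle f,g\rangle$ for all $g\in S_I$. If $d\le2$, then Theorem 3.4, Lemma 3.5 and $\|Pv\|_\infty\le C\|v\|_*$ give $\|Gf\|_\infty\le C\epsilon^2\|f\|_\infty$. As $G$ is self-adjoint, the same bound holds in $L^1$. Interpolation gives the other exponents.

(ii) We first find a ball $B$ of radius $C\epsilon$ and a function $z\in C_c^\infty(B)$ with
$$\|\Delta z\|_\infty\le C,\qquad\|\nabla e\|_2^2\ge c\epsilon^{d+2}. \tag{3.9}$$
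If $D=\emptyset$, then $\epsilon=1$ and some detail $\psi_\lambda$ of scale one is missing. By (2.5), it suffices to take a translate of a fixed test function with $\langle\nabla z,\nabla\psi_\lambda\rangle=1$.

Suppose $D\ne\emptyset$. There is a nonzero sequence $s\ge0$, finitely supported in $D$, with $\mathcal E(s)\le C\epsilon^{-2}\|s\|_2^2$. If $\epsilon>1$, this follows from (2.1) on taking absolute values. If $\epsilon=1$, use a point mass.

Choose $0\le\chi\in C_c^\infty$ with $\sum_{n\in\mathbb Z^d}\chi(\cdot-n)^2=1$, and put $s^n_k=\chi(k/\epsilon-n)s_k$. Then
$$\sum_n\|s^n\|_2^2=\|s\|_2^2,\qquad\sum_n\mathcal E(s^n)\le2\mathcal E(s)+C\epsilon^{-2}\|s\|_2^2.$$
Replacing $s$ by a suitable $s^n$, we may assume that it is supported in a ball $B(x_0,C\epsilon)$. Nash's inequality on $\mathbb Z^d$, namely $\|s\|_2^{2+4/d}\le C\mathcal E(s)\|s\|_1^{4/d}$, now gives
$$\|s\|_1^2\ge c\epsilon^d\|s\|_2^2\ge c\epsilon^{d+2}\mathcal E(s).$$

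Let $g=\sum_ks_k\varphi_k\in S_I$. Take $z=\epsilon^2\zeta((x-x_0)/\epsilon)$, where $\zeta\in C_c^\infty$ is fixed and satisfies $-\Delta\zeta=1$ on a ball so large that $-\Delta z=1$ on the support of $g$. By (2.5) and (2.4),
$$\|s\|_1=\int g=\langle\nabla e,\nabla g\rangle\le C\|\nabla e\|_2\,\mathcal E(s)^{1/2}.$$
This proves (3.9).

Finally, $\|\nabla e\|_2^2=-\langle\Delta z,e\rangle\le C\int_B|e|$. So the mean of $|e|$ on $B$ is at least $c\epsilon^2$, and Hölder's inequality gives (ii).

(iii) Only details are missing, so we may replace $f=-\Delta z$ by $f-\sum_k\langle f,\varphi_k\rangle\tilde\varphi_k$ in the equations for $e$. The projection subtracted here reproduces polynomials of degree less than $m$. The new right-hand side therefore has norm at most $C\|\nabla^mf\|_\infty$ in each $L^2(Q_k)$. Apply Theorem 3.4 and Lemma 3.5. ∎

We come to the main result. Let
$$\Omega=\mathbb R^d\setminus\bigcup_{k\in K}\overline{Q_k}.$$
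Let $U\in z+H_0^1(\Omega)$ be harmonic in $\Omega$. This is the pixel-domain harmonic inpainting of $z$. It is well defined because the lower bound for $H_1$ gives a Poincaré inequality on $\Omega$.

Let $G_\Omega$ be the inverse Dirichlet Laplacian of $\Omega$, and let $\tau_\Omega=\lim_{R\to\infty}G_\Omega1_{B(0,R)}$ be the torsion function. Define
$$\operatorname{Err}(I)=\sup\{\|u-z\|_\infty:\ z\in H^2,\ \|\Delta z\|_\infty\le1\}.$$

**Theorem 3.7** *Assume (W), $\epsilon<\infty$ and $d\le2$. Put $\omega=h/\epsilon$ if $d=1$, and $\omega=1/\log(1+\epsilon/h)$ if $d=2$. Then for every $z\in H^2(\mathbb R^d)$,*
$$\|u-U\|_\infty\le C\omega\epsilon^2\|\Delta z\|_\infty. \tag{3.10}$$
*Moreover,*
$$\big|\operatorname{Err}(I)-\|\tau_\Omega\|_\infty\big|\le C\omega\epsilon^2. \tag{3.11}$$
*In particular, $\operatorname{Err}(I)/\|\tau_\Omega\|_\infty\to1$ as $\epsilon/h\to\infty$, uniformly over the missing sets.*

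**Proof** Let $f=-\Delta z$, and assume $|f|\le1$. We compare both $z-u$ and $z-U$ with $t=H_1^{-1}f$. Put $\tau=H_1^{-1}|f|$ and $\Theta=\omega\epsilon^2$, and note that $\Theta\ge\epsilon\ge1$. By (3.1), $|t|\le\tau\le C\epsilon^2$. Both functions have bounded Laplacians and so are $C^1$.

*Step 1: $\tau$ is small near the known cells.* We claim that
$$\tau(x)\le C\Theta\,(1+\operatorname{dist}(x,K)). \tag{3.12}$$
This is clear for $\epsilon\le4$. Otherwise fix $k\in K$, and let $m(r)$ be the mean of $\tau$ on $\partial B(k,r)$. Since $\Delta\tau\ge V\tau-1$, for $r\ge2$ we have
$$|\partial B(k,r)|\,m'(r)\ge\int_{Q_k}\tau-|B(k,r)|.$$
Divide by $|\partial B(k,r)|$ and integrate from $2$ to $\epsilon$. As $0\le m\le C\epsilon^2$ and $\int_2^\epsilon r^{1-d}dr\asymp1/\omega$, we obtain $\int_{Q_k}\tau\le C\Theta$.

The inhomogeneous Harnack inequality [11, Theorems 8.17 and 8.18] gives
$$\sup_{B(k,2)}\tau\le C\Big(1+\inf_{B(k,2)}\tau\Big)\le C\Theta.$$
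The function $\tau+|x-k|^2/(2d)$ is subharmonic. It is at most $C\Theta$ for $|x-k|=1$, and at most $C\epsilon^2$ for $|x-k|=\epsilon$. Between these radii it is therefore bounded by $C\Theta|x-k|$ if $d=1$, and by $C\Theta(1+\log|x-k|)$ if $d=2$. For $|x-k|\ge\epsilon$, use $\tau\le C\epsilon^2\le C\Theta|x-k|$. This proves (3.12).

*Step 2: $\|\nabla t\|_\infty\le C\Theta$.* We use the interior estimate
$$|\nabla t(x)|\le C\Big(s^{-1}\sup_{B(x,s)}|t|+s\sup_{B(x,s)}|\Delta t|\Big).$$
Let $r=\operatorname{dist}(x,K)$. If $r\le4$, take $s=1$ and apply (3.12) to $t$ and to $\Delta t=Vt-f$. If $r>4$, take $s=\min(r/2,\epsilon)$. On this ball $V=0$, so $|\Delta t|\le1$. Also $|t|\le C\Theta s$ there, by (3.12) or by $|t|\le C\epsilon^2$. Since $s\le\Theta$, the claim follows.

*Step 3: comparison with the wavelet interpolant.* By (3.12), the known low-pass coefficients of $t$ are $O(\Theta)$. By Step 2, so is the detail part of each $|t|_k$. Hence $[e-t]=[t]\le C\Theta$. Moreover,
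$$\langle\nabla(e-t),\nabla\psi_\lambda\rangle=\langle Vt,\psi_\lambda\rangle\qquad(\lambda\in I).$$
The function $Vt$ vanishes on the missing cells and is $O(\Theta)$ on the known ones. Theorem 3.4 therefore gives $\|e-t\|_*\le C\Theta$.

With Step 2, this shows that $\|\nabla e\|_{L^2(Q_k)}\le C\Theta$ for all $k$. Lemma 3.5 yields $\|e-Pe\|_\infty\le C\Theta$. Now
$$e-t=(e-Pe)+P(e-t)+(Pt-t),$$
and $\|Pt-t\|_\infty\le C\|\nabla t\|_\infty$. Thus $\|e-t\|_\infty\le C\Theta$.

*Step 4: comparison with harmonic inpainting.* We have $z-U=G_\Omega f$. The $H^1$ function $t-G_\Omega f$ is harmonic in $\Omega$ and has the values of $t$ outside $\Omega$. The maximum principle and (3.12) give $\|t-G_\Omega f\|_\infty\le C\Theta$. Since $u-U=G_\Omega f-e$, this proves (3.10).

*Step 5: the worst case.* Always $|G_\Omega f|\le\tau_\Omega$. Let $f_R$ equal $1$ on $B(0,R)$, equal $-1$ on the surrounding annulus of the same volume, and vanish elsewhere. Being radial with integral zero, it equals $-\Delta z^R$ for a compactly supported $z^R\in H^2$. Furthermore,
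$$G_\Omega f_R\ge2G_\Omega1_{B(0,R)}-\tau_\Omega\longrightarrow\tau_\Omega.$$
Hence the supremum of $\|z-U\|_\infty$ over $\|\Delta z\|_\infty\le1$ is $\|\tau_\Omega\|_\infty$, and (3.10) gives (3.11). The last assertion follows because $\operatorname{Err}(I)\asymp\epsilon^2$ by Theorem 3.6. ∎

## 4 Examples

In one dimension, suppose that the longest run of missing low-pass coefficients has $l\ge1$ elements. Then $\|\tau_\Omega\|_\infty=l^2/8$, and Theorem 3.7 gives
$$\operatorname{Err}(I)=l^2/8+O(l),$$
whichever details are lost. This agrees with the quadratic growth reported in [6, Table 4.1]. The next two examples concern the dimension restrictions.

**Example 4.1 (optimality of the comparison).** Let $d\ge2$ and $K=n\mathbb Z^d$, with $n$ large. Then
$$\epsilon^2\asymp n^2\log n\quad(d=2),\qquad\epsilon^2\asymp n^d\quad(d\ge3).$$
For the upper bounds, tile $\mathbb Z^d$ by cubes of side $n$, each containing a known point. The effective resistance between two points of such a cube is $O(\log n)$ for $d=2$ and $O(1)$ for $d\ge3$ [7, 16]. For the lower bounds, test (2.1) with $\log(1+\operatorname{dist}(k,K))$ and with $1_D$ respectively, multiplied by a wide cutoff.

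Every point is within $O(n)$ of $K$. So for $d\ge2$, the largest distance to known data cannot replace $\epsilon$ in Theorem 3.6.

Let $u_1$ be the interpolant when all details are known, and $u_2$ the interpolant when all are missing. We claim that some $z\in H^2$ with $\|\Delta z\|_\infty\le1$ satisfies
$$\sup_k\|u_1-u_2\|_{L^2(Q_k)}\ge cn^d. \tag{4.1}$$
Both problems have the same $\Omega$ and the same $U$. Thus the order of the remainder in (3.10) is optimal for $d=2$. For $d\ge3$, no function determined by $z$ and $D$ approximates both interpolants to within $o(\epsilon^2)$.

To prove (4.1), take $z=z^R$ and $f=f_R$ from Step 5 above, and put $e_i=z-u_i$. For $\chi\in C_c^\infty$, the function $\chi-\sum_{k\in K}\chi_k\varphi_k$ is an admissible test function for the second problem. Hence
$$\langle e_2,\Delta\chi\rangle+\langle f,\chi\rangle=\sum_{k\in K}q_k\chi_k,\qquad q_k=\langle f,\varphi_k\rangle-\langle\nabla e_2,\nabla\varphi_k\rangle. \tag{4.2}$$
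Let $\chi$ be a fixed nonnegative bump dilated to $B(0,R)$. By Theorem 3.6, the left side is at least $cR^d-C\epsilon^2R^{d-2}$. The sum has $O((R/n)^d)$ nonzero terms. So for large $R$, some $k_0\in K$ has $|q_{k_0}|\ge cn^d$.

Next we construct $\chi^0\in C_c^\infty$, independent of $n$, with
$$\langle\Delta\chi^0,\varphi_l\rangle=0\quad\text{for all }l,\qquad\langle\chi^0,\tilde\varphi_0\rangle=1.$$
For a test function $\chi$, set
$$p_\chi(\xi)=\sum_l\langle-\Delta\chi,\varphi_l\rangle e^{-il\cdot\xi},\qquad\tilde p_\chi(\xi)=\sum_l\langle\chi,\tilde\varphi_l\rangle e^{-il\cdot\xi}.$$
Fix $\xi$ such that $\hat\varphi$ and $\hat{\tilde\varphi}$ have no zeros on $\xi+2\pi\mathbb Z^d$. By Poisson summation, linear dependence of the functionals $\chi\mapsto p_\chi(\xi)$ and $\chi\mapsto\tilde p_\chi(\xi)$ would make the sequences
$$|\xi+2\pi m|^2\hat\varphi(\xi+2\pi m)\quad\text{and}\quad\hat{\tilde\varphi}(\xi+2\pi m),\qquad m\in\mathbb Z^d,$$
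proportional. By the tensor structure, $|\xi+2\pi m|^2$ would then be a product of functions of the separate coordinates of $m$. This is false for $d\ge2$.

Hence there are real test functions $\chi^1,\chi^2$ with $p_{\chi^2}\tilde p_{\chi^1}-p_{\chi^1}\tilde p_{\chi^2}\not\equiv0$. The test function defined by $\hat\chi=p_{\chi^2}\hat\chi^1-p_{\chi^1}\hat\chi^2$ has $p_\chi\equiv0$ and $\tilde p_\chi\not\equiv0$. A normalized integer translate of it is $\chi^0$.

Insert $\chi^0(\cdot-k_0)$ into (4.2). For large $n$, only $k_0$ contributes to the sum. Since $e_1$ is a combination of the $\varphi_l$,
$$|\langle e_2-e_1,\Delta\chi^0(\cdot-k_0)\rangle|\ge cn^d-C.$$
This proves (4.1).

**Example 4.2 (an unbounded interpolant in high dimension).** Take the $(3,3)$ spline wavelets of [9], which satisfy (W). The univariate $\varphi$ is the quadratic B-spline on $[-1,2]$ (see [2]), and direct calculation gives
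$$\|\varphi\|_2^2=\tfrac{11}{20},\qquad\langle\varphi,\varphi(2\cdot)\rangle=\tfrac{101}{320},\qquad\langle\varphi',(\varphi(2\cdot))'\rangle=\tfrac34.$$
Translate $\psi$ so that its support is $[4,9]$. Its B-spline coefficients are proportional to $(3,9,-7,-45,45,7,-9,-3)$. On the overlap $(4,4.5)$, neither $\psi$ nor $\psi(2\cdot)$ vanishes, so $\langle\psi,\psi(2\cdot)\rangle\ne0$.

Let the missing basis functions be, up to normalization,
$$g_j(x)=\psi(2^jx_1)\prod_{i=2}^d\varphi(2^jx_i),\qquad j\ge0.$$
Only consecutive ones overlap. Put $s_0=\|\nabla g_0\|_2^2$ and $s_1=\langle\nabla g_0,\nabla g_1\rangle$. As $d\to\infty$, the product structure shows that $s_0$ and $|s_1|$ are asymptotic to positive multiples of $d(11/20)^d$ and $d(101/320)^d$. Since $101/160>11/20$, for all large $d$ we have
$$2^{d-2}|s_1|>s_0+|s_1|. \tag{4.3}$$

Choose $z\in C_c^\infty(\{x_1>5\})$ with $\langle\nabla z,\nabla g_0\rangle\ne0$. The error $e=\sum_jt_jg_j$ is nonzero, and (2.5) gives
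$$2^{d-2}s_1t_{j-1}+s_0t_j+s_1t_{j+1}=0\qquad(j\ge1).$$
By (4.3), this recurrence has no nonzero bounded solution. Pairing with the dual wavelets gives $|t_j|\le C\|e\|_\infty$, so $u$ is unbounded. The maximum-norm bound in Theorem 3.6 therefore cannot hold in all dimensions.

**Conclusion and future work:** For wavelets satisfying (W) and functions with bounded Laplacian, the worst-case error of $H^1$ interpolation has the order of the square of the local size (2.1), whenever that size is finite. For signals and images, the leading term of the worst-case maximum error is that of harmonic inpainting on the cells whose low-pass coefficients are lost. The wavelet and the missing details affect only the remainder.

We have not determined the least dimension in which the maximum-norm bound can fail. We have also not treated boundary-adapted bases, wavelets without compact support, or nonlinear energies such as total variation.

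## References

[1] M. van den Berg and T. Carroll, Hardy inequality and $L^p$ estimates for the torsion function, *Bull. Lond. Math. Soc.* 41 (2009), 980–986.

[2] C. de Boor, *A Practical Guide to Splines*, Springer, 1978.

[3] J.-F. Cai, J. K. Choi and J. Yang, Approximation theory of wavelet frame based image restoration, arXiv:2208.10416.

[4] T. F. Chan and S. H. Kang, Error analysis for image inpainting, *J. Math. Imaging Vision* 26 (2006).

[5] T. F. Chan, J. Shen and H.-M. Zhou, Total variation wavelet inpainting, *J. Math. Imaging Vision* 25 (2006).

[6] T. F. Chan, H.-M. Zhou and T. Zhou, Error analysis for $H^1$ based wavelet interpolations, in *Image Processing Based on Partial Differential Equations*, Springer, 2007.

[7] A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky and P. Tiwari, The electrical resistance of a graph captures its commute and cover times, *Comput. Complexity* 6 (1996).

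[8] A. Cohen, *Numerical Analysis of Wavelet Methods*, North-Holland, 2003.

[9] A. Cohen, I. Daubechies and J.-C. Feauveau, Biorthogonal bases of compactly supported wavelets, *Comm. Pure Appl. Math.* 45 (1992).

[10] J. M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, *Comm. Math. Phys.* 34 (1973).

[11] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[12] S. Jaffard, Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 7 (1990).

[13] A. Jüngel and D. Matthes, An algorithmic construction of entropies in higher-order nonlinear PDEs, *Nonlinearity* 19 (2006).

[14] E. J. King, G. Kutyniok and X. Zhuang, Analysis of inpainting via clustered sparsity and microlocal analysis, arXiv:1206.2526.

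[15] D. Leykekhman and B. Li, Weak discrete maximum principle of finite element methods in convex polyhedra, *Math. Comp.* 90 (2021), 1–18.

[16] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

[17] V. Maz'ya, The Wiener test for higher order elliptic equations, *Duke Math. J.* 115 (2002).

[18] F. Natterer, Über die punktweise Konvergenz finiter Elemente, *Numer. Math.* 25 (1975).

[19] J. A. Nitsche and A. H. Schatz, Interior estimates for Ritz–Galerkin methods, *Math. Comp.* 28 (1974).

[20] A. H. Schatz, A weak discrete maximum principle and stability of the finite element method in $L_\infty$ on plane polygonal domains. I, *Math. Comp.* 34 (1980), 77–91.

[21] J. Sjöstrand, Wiener type algebras of pseudodifferential operators, *Séminaire Équations aux Dérivées Partielles*, École Polytechnique, 1994–1995.

[22] H. Vogt, $L_\infty$-estimates for the torsion function and $L_\infty$-growth of semigroups satisfying Gaussian bounds, arXiv:1611.03676.
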